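# On the Symmetry of Optimal Nonnegative Factorizations of Doubly Nonnegative Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $V\in\mathbb R^{n,n}$ be *doubly nonnegative*, that is, symmetric, positive semidefinite, and entrywise nonnegative. The *nonnegative matrix factorization* (NNMF) problem asks for nonnegative $W\in\mathbb R^{n,r}$ and $H\in\mathbb R^{r,n}$ which minimize $\|V-WH\|_F$. Catral, Han, Neumann, and Plemmons asked whether a global minimizer can be chosen with $WH$ symmetric, or even with $H=W^T$. They proved symmetry when the Lagrange multipliers vanish. We determine for which $r$ their questions have an affirmative answer for all doubly nonnegative $V$. For $r=2$ we show, with no assumption on the multipliers, that **every** global minimizer satisfies $WH=UU^T$ for some nonnegative $U\in\mathbb R^{n,2}$. For each $r\ge3$ and $n\ge r+7$ we show that there is a nonempty open set of completely positive matrices for which **no** global minimizer has a symmetric product.

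Our main tool is a submodular inequality for four cones in the plane.

## 1 Introduction

For a nonnegative matrix $V\in\mathbb R^{n,n}$, the *nonnegative matrix factorization* (NNMF) *problem*, popularized by Lee and Seung [10], is

$$\min\ \|V-WH\|_F^2\quad\text{subject to}\quad W\ge0,\ H\ge0, \tag{1.1}$$

where $W\in\mathbb R^{n,r}$ and $H\in\mathbb R^{r,n}$. By a *solution* we always mean a global minimizer. The feasible products $WH$ are the matrices of *nonnegative rank* at most $r$. They form a closed set, so solutions exist.

When $V$ is a similarity matrix, one often prefers the *symmetric* problem

$$\min\ \|V-UU^T\|_F^2\quad\text{subject to}\quad U\ge0,\ U\in\mathbb R^{n,r}, \tag{1.2}$$

which is a standard model for clustering, see Ding, He, and Simon [6] and Kuang, Yun, and Park [9]. For symmetric $V$, Catral, Han, Neumann, and Plemmons [4] raised three questions, which we restate as follows.

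**Question 1.** *Can a solution to (1.1) be chosen with $H=W^T$?*

**Question 2.** *Can it at least be chosen with $WH$ symmetric?*

**Question 3.** *When is the optimal product unique?*

They settled the case $r=1$ and gave an indefinite example, with $r=3$, against Question 2. We study the questions for *doubly nonnegative* $V$, that is, for $V$ which are also positive semidefinite. This class contains the Gram matrices of nonnegative data, which are called *completely positive* [2], and all Gaussian kernel matrices. Without sign constraints, the Eckart–Young theorem gives such a matrix a best approximation of the form $UU^T$. The issue is whether the constraints can destroy this symmetry.

The affirmative results of [4] concern situations in which the constraints exert no force. By [4, Corollary 4.2], $WH$ is symmetric if $V$ is doubly nonnegative and all Lagrange multipliers are zero. By [4, Theorem 5.2], the Eckart–Young approximants of a positive semidefinite matrix generated via a Soules basis are themselves feasible; see also Shaked–Monderer [12]. Later work enforces symmetry through a penalty. Zhu, Li, Liu, and Li [15] show that, if a sufficiently large multiple of $\|W-H^T\|_F^2$ is added to the objective, then the critical points in a prescribed bounded region satisfy $H=W^T$.

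The case $r=2$ is the basic step in hierarchical clustering, see Gillis, Kuang, and Park [8], and its structure was studied by Lindy, Noferini, and Van Dooren [11]. It is easy when the Eckart–Young approximant is nonnegative, but not in general. Vandaele [14] has recently shown that both (1.1) and (1.2) are strongly NP-hard for $r=2$, even for completely positive $V$. Our main result says that the solutions, although hard to find, are always symmetric.

**THEOREM 1.1** *Let $V$ be doubly nonnegative and let $r\le2$. Then every solution $(W,H)$ to (1.1) satisfies $WH=UU^T$ for some nonnegative $U\in\mathbb R^{n,r}$. In particular, (1.1) and (1.2) have the same minimum value and the same optimal products.*

The restriction on $r$ is sharp.

**THEOREM 1.2** *Let $r\ge3$ and $n\ge r+7$. The space of symmetric $n\times n$ matrices contains a nonempty open set of positive definite, entrywise positive, completely positive matrices $V$ for which no solution to (1.1) has a symmetric product.*

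Thus each of Questions 1 and 2 has an affirmative answer for all doubly nonnegative matrices if and only if $r\le2$. Question 3 has the same threshold. The optimal product is unique for almost every doubly nonnegative $V$ when $r\le2$ (Corollary 4.3), whereas throughout the open set of Theorem 1.2 the matrices $WH$ and $(WH)^T$ are distinct optimal products.

In Section 2 we reduce Theorem 1.1 to an inequality involving four planar cones. Section 3 contains the computations with $2\times2$ matrices on which that inequality rests, and Section 4 completes its proof. In Section 5 we prove Theorem 1.2. We write $\ge$ for the entrywise order and $\succeq$ for the semidefinite order. Rows of matrices are regarded as column vectors.

## 2 Initial Analysis Using Balanced Factors

Throughout Sections 2–4, $V$ is doubly nonnegative and $(W,H)$ is a solution to (1.1) with $r\le2$. We first dispose of the degenerate case.

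**LEMMA 2.1** *If $\operatorname{rank}(WH)\le1$, then $WH=uu^T$ for some $u\ge0$.*

**Proof:** Write $WH=wh^T$ with $w,h\ge0$ and $\|w\|_2=\|h\|_2$, and put $u=(w+h)/2$. Then
$$u^TVu=w^TVh+\tfrac14(w-h)^TV(w-h)\ge w^TVh.$$
If $w\ne h$, then also $\|uu^T\|_F<\|wh^T\|_F$, and $uu^T$ would be strictly closer to $V$ than $WH$. □

From now on $\operatorname{rank}(WH)=2$. Put
$$B=H^T,\qquad M=(m_{ij})=B^TB,\qquad \Gamma_0=W^TW.$$
Both $M$ and $\Gamma_0$ are positive definite, and $m_{12}\ge0$. There is a unique positive definite $K$ with $KMK=\Gamma_0$, namely the geometric mean of $M^{-1}$ and $\Gamma_0$, see [3, Chapter 4].

Interchanging $W$ and $B$ transposes the product and replaces $K$ by $K^{-1}$, which reverses the sign of its off-diagonal entry. Replacing $(W,B)$ by $(WD,BD^{-1})$, with $D$ positive diagonal, replaces $K$ by $DKD$. We may therefore assume that
$$K=\begin{bmatrix}1&c\\ c&1\end{bmatrix},\qquad 0\le c<1 .$$
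With $A=WK^{-1}$ we have the balanced factorization
$$WH=AKB^T,\qquad A^TA=B^TB=M. \tag{2.1}$$

Let $e_1,e_2$ be the coordinate vectors, let $g_1=(1,-c)^T$ and $g_2=(-c,1)^T$, and define
$$C_{00}=\operatorname{cone}(e_1,e_2),\quad C_{10}=\operatorname{cone}(g_1,e_2),\quad C_{01}=\operatorname{cone}(e_1,g_2),\quad C_{11}=\operatorname{cone}(g_1,g_2).$$
The rows of $B$ lie in the smallest cone $C_{00}$. The rows of $A$ lie in the largest cone $C_{11}=\{y: Ky\ge0\}$. The two intermediate cones will supply symmetric competitors to $WH$.

For $Y,Y'\in\mathbb R^{n,2}$, set
$$[Y,Y']=\operatorname{tr}(KY^TVY').$$
This is a positive semidefinite symmetric bilinear form, and
$$\|V-YKY'^T\|_F^2=\|V\|_F^2-2[Y,Y']+\operatorname{tr}(KY^TYKY'^TY'). \tag{2.2}$$

**LEMMA 2.2** *Suppose that all rows of $Y$ lie in $C_{10}$, or that all lie in $C_{01}$. Then $YKY^T=UU^T$ for some nonnegative $U\in\mathbb R^{n,2}$. If also $Y^TY\preceq M$, then $[Y,Y]\le[A,B]$.*

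**Proof:** The first assertion follows on expanding the rows in the generators of the cone, since $g_1^TKe_2=e_1^TKg_2=0$. Thus $YKY^T$ is a feasible product. If $Y^TY\preceq M$, then $\operatorname{tr}\big((KY^TY)^2\big)\le\operatorname{tr}\big((KM)^2\big)$. The second assertion now follows from (2.1), (2.2), and the optimality of $WH$. □

Let $Z=VW$, with rows $z_1,\dots,z_n$. Then $Z\ge0$ and $\operatorname{tr}(Z^TY)=[A,Y]$. Since $H$ is optimal for the given $W$,
$$\text{the $i$-th row of $B$ maximizes }\ 2z_i^Ty-y^T\Gamma_0y\ \text{ over } y\in C_{00}. \tag{2.3}$$
For $j,k\in\{0,1\}$ define
$$\varphi_{jk}=\max\big\{\operatorname{tr}(Z^TY)\ :\ \text{all rows of $Y$ lie in }C_{jk},\ \ Y^TY\preceq M\big\}.$$
The heart of the paper is the following inequality, which we prove in Sections 3 and 4.

**THEOREM 2.3** *In the above setting, if $c>0$, then*
$$\varphi_{00}^2+\varphi_{11}^2\ \le\ \varphi_{10}^2+\varphi_{01}^2. \tag{2.4}$$

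When $c=0$ the four cones coincide and (2.4) is trivial.

**Proof of Theorem 1.1, assuming Theorem 2.3:** Taking $Y=B$ and $Y=A$ gives
$$\varphi_{00}\ge[A,B]\ge0,\qquad \varphi_{11}\ge[A,A]\ge0 .$$
By the Cauchy–Schwarz inequality and Lemma 2.2, both $\varphi_{10}^2$ and $\varphi_{01}^2$ are at most $[A,A][A,B]$. Hence (2.4) gives $([A,A]-[A,B])^2\le0$, so that $[A,A]=[A,B]$. It follows that
$$0\le[A-B,A-B]=[B,B]-[A,B].$$
By (2.2), the matrix $BKB^T$ is therefore at least as close to $V$ as $WB^T$.

Now $BK\ge0$, and $W'\mapsto\|V-W'B^T\|_F^2$ is strictly convex because $B$ has full column rank. Its minimizer over $W'\ge0$ is unique, so $W=BK$. Thus $WH=BKB^T$, and Lemma 2.2 with $Y=B$ finishes the proof. □

## 3 An Acute Cone of Symmetric Matrices

In this section and the next, $0<c<1$. Each statement has a mirror image, obtained by interchanging the two coordinates and hence $C_{10}$ and $C_{01}$. We prove only one of the two.

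For a positive definite $\Gamma=(\gamma_{ij})\in\mathbb R^{2,2}$ put
$$\rho_1=\rho_1(\Gamma)=\gamma_{12}/\gamma_{11},\qquad \rho_2=\rho_2(\Gamma)=\gamma_{12}/\gamma_{22}.$$
For $z\ge0$ let
$$h_{jk}(z,\Gamma)=\max_{y\in C_{jk}}\ (2z^Ty-y^T\Gamma y),$$
and let $y_{jk}=y_{jk}(z,\Gamma)$ be the unique maximizer. The Kuhn–Tucker conditions characterize it as the vector $y\in C_{jk}$ for which $\Gamma y-z$ is orthogonal to $y$ and has nonnegative inner product with all of $C_{jk}$. In particular,
$$h_{jk}=z^Ty_{jk}=y_{jk}^T\Gamma y_{jk}. \tag{3.1}$$

**LEMMA 3.1** *Let $z\ge0$ and $v=\Gamma^{-1}z$. If $v\ge0$, then all four maximizers equal $v$. If $v_2<0$, then $v_1>0$, $\rho_1>0$, and*
$$y_{10}=y_{11}=\alpha\begin{bmatrix}1\\-\tau\end{bmatrix},\qquad y_{00}=y_{01}=\frac{z_1}{\gamma_{11}}e_1=\alpha\beta e_1,$$
*with $\alpha>0$, $0<\tau\le c$, and $0\le\beta\le1$. Here $z_1$ denotes the first coordinate of $z$. Moreover, one of the following holds:*

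(i) *$y_{10}=v$ and $\beta=1-\rho_1\tau$;*

(ii) *$y_{10}=\dfrac{z^Tg_1}{g_1^T\Gamma g_1}\,g_1$, $\ \tau=c$, $\ \rho_2>c$, and $\ \beta\ge1-c\rho_1(2-c/\rho_2)$.*

**Proof:** The case $v\ge0$ is clear. Let $v_2<0$. From $z^Tv>0$ we get $v_1>0$, and then $z_2=\gamma_{12}v_1+\gamma_{22}v_2\ge0$ gives $\gamma_{12}>0$. For $y=(z_1/\gamma_{11})e_1$ we have
$$\Gamma y-z=-(v_2\det\Gamma/\gamma_{11})\,e_2,$$
a positive multiple of $e_2$. Hence $y=y_{00}=y_{01}$.

If $v\in C_{10}$, then $y_{10}=y_{11}=v$, and (i) follows from $z_1=\gamma_{11}v_1+\gamma_{12}v_2$.

Otherwise $v=v_1g_1-\zeta e_2$ with $\zeta>0$. Now $z_2\ge0$ reads $v_1\,g_1^T\Gamma e_2\ge\zeta\gamma_{22}$. Thus $g_1^T\Gamma e_2>0$, which means that $\rho_2>c$, and
$$z^Tg_1\ \ge\ v_1\Big(g_1^T\Gamma g_1-\frac{(g_1^T\Gamma e_2)^2}{\gamma_{22}}\Big)>0 .$$
With $\alpha=z^Tg_1/g_1^T\Gamma g_1$ we compute
$$\alpha\Gamma g_1-z=\nu\begin{bmatrix}c\\1\end{bmatrix},\qquad \nu=\zeta\Big(\gamma_{22}-\frac{(g_1^T\Gamma e_2)^2}{g_1^T\Gamma g_1}\Big)>0 .$$
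Hence $y_{10}=y_{11}=\alpha g_1$. The first coordinate of this equation gives $z_1\le\alpha\gamma_{11}$, so $\beta\le1$. Finally, $z_1\ge z^Tg_1$ gives
$$\beta\ \ge\ g_1^T\Gamma g_1/\gamma_{11}=1-c\rho_1(2-c/\rho_2).\qquad □$$

By the lemma and its mirror image, the pair $(y_{00},y_{11})$ is always a permutation of $(y_{10},y_{01})$. Consequently
$$h_{00}+h_{11}=h_{10}+h_{01},\qquad y_{00}y_{00}^T+y_{11}y_{11}^T=y_{10}y_{10}^T+y_{01}y_{01}^T. \tag{3.2}$$

For a symmetric $S\in\mathbb R^{2,2}$, let $\widehat S$ be the traceless part of $M^{-1/2}SM^{-1/2}$. The map $S\mapsto\widehat S$ has kernel $\mathbb RM$, and
$$\operatorname{tr}(\widehat S\widehat{S'})=\operatorname{tr}(M^{-1}SM^{-1}S')-\tfrac12\operatorname{tr}(M^{-1}S)\operatorname{tr}(M^{-1}S'). \tag{3.3}$$
Our aim is to show that the changes in $yy^T$ caused by widening the cone, on either side, have pairwise nonnegative inner products in this sense. Put
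$$E_1(p)=\begin{bmatrix}2p&-1\\-1&0\end{bmatrix},\qquad E_2(q)=\begin{bmatrix}0&-1\\-1&2q\end{bmatrix},\qquad \omega=\frac{m_{12}}{\sqrt{m_{11}m_{22}}}\in[0,1).$$
By (3.3), $\operatorname{tr}\big(\widehat{E_1(p)}\widehat{E_2(q)}\big)$ equals $2m_{11}m_{22}/(\det M)^2$ times
$$F(p,q)=1+\frac{m_{12}}{m_{11}}\,p+\frac{m_{12}}{m_{22}}\,q-(1-2\omega^2)pq .$$
In particular,
$$F(p,q)\ge1+2\omega\sqrt{pq}-pq\qquad\text{for }p,q\ge0. \tag{3.4}$$

Next let $\xi_k=\rho_k(\Gamma_0)$. Since $\Gamma_0=KMK$ and $Kg_1=(1-c^2)e_1$, we have $g_1^T\Gamma_0e_2=(1-c^2)(cm_{11}+m_{12})>0$. Together with the mirror image and $\det\Gamma_0>0$, this gives
$$\xi_1>c,\qquad \xi_2>c,\qquad \xi_1\xi_2<1 .$$
The matrix $M=K^{-1}\Gamma_0K^{-1}$ is a positive multiple of the matrix with entries
$$\mu_{11}=\frac1{\xi_1}-2c+\frac{c^2}{\xi_2},\qquad \mu_{22}=\frac1{\xi_2}-2c+\frac{c^2}{\xi_1},\qquad \mu_{12}=1+c^2-\frac c{\xi_1}-\frac c{\xi_2}\ \ge0. \tag{3.5}$$
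Define
$$\delta_1=\xi_1\Big(2-\frac c{\xi_2}\Big),\qquad \beta_1=1-c\delta_1,\qquad \ell_1(\beta)=\frac{(1-\beta^2)m_{22}-c^2m_{11}}{2c\,(m_{22}+cm_{12})},$$
and let $\delta_2,\beta_2,\ell_2$ be their mirror images. Then $\delta_k>\xi_k$ and $\beta_k=\xi_k\mu_{kk}\in(0,1)$.

**LEMMA 3.2** *There exist $p_1,p_2$ such that $p_k>\max\{\xi_k,\ell_k(\beta_k)\}$ for $k=1,2$, and $F(p_1,p_2)>0$.*

**Proof:** Put $q_k=\max\{\xi_k,\ell_k(\beta_k)\}$. By continuity it suffices to show that $F(q_1,q_2)>0$.

*Case 1: $\xi_1\xi_2\le\frac12$.* We have $\ell_k(\beta_k)\le(1-\beta_k^2)/(2c)<\delta_k$, so $q_k<\delta_k$. By (3.5),
$$\delta_1\delta_2=(2\xi_1-c)(2\xi_2-c)=2\xi_1\xi_2(1-c^2)+c^2+2\xi_1\xi_2\mu_{12}.$$
Moreover, $\xi_1\xi_2\mu_{12}=\omega\sqrt{\xi_1\xi_2\beta_1\beta_2}\le\omega$. Therefore $q_1q_2<1+2\omega$. If $q_1q_2\ge1$, this gives $q_1q_2<1+2\omega\sqrt{q_1q_2}$. If $q_1q_2<1$, the same inequality is obvious. Now apply (3.4).

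*Case 2: $\xi_1\xi_2>\frac12$.* Put $\pi_k=\ell_k(0)$. Then $q_k$ lies in the closed interval with endpoints $\xi_k$ and $\pi_k$. As $F$ is affine in each variable, it suffices to check that $F$ is positive at $(\xi_1,\xi_2)$, $(\pi_1,\pi_2)$, $(\pi_1,\xi_2)$, and $(\xi_1,\pi_2)$. The first value is positive by (3.4), and the fourth is the mirror image of the third.

We have
$$g_1g_1^T-\frac{c^2}{m_{22}}M=c\Big(1+\frac{cm_{12}}{m_{22}}\Big)E_1(\pi_1).$$
So, in determining signs, we may replace $E_k(\pi_k)$ by $f_kf_k^T$, where $f_k=g_k/(1-c^2)=K^{-1}e_k$. The form $u^TM^{-1}w$ is a positive multiple of
$$(u\,|\,w)=(Ku)^T\begin{bmatrix}1/\xi_2&-1\\-1&1/\xi_1\end{bmatrix}(Kw).$$
By (3.3), $F(\pi_1,\pi_2)$ has the sign of
$$(f_1|f_2)^2-\tfrac12(f_1|f_1)(f_2|f_2)=1-\frac1{2\xi_1\xi_2}>0 .$$

Next write $E_2(\xi_2)=e_2d^T+de_2^T$ with $d=(-1,\xi_2)^T$. Then
$$(f_1|e_2)=-\frac{\xi_2-c}{\xi_2},\qquad (f_1|d)=2c-\xi_2-\frac1{\xi_2},\qquad (e_2|d)=(\xi_2-c)\Big(\frac1{\xi_1}+\frac1{\xi_2}-2c\Big).$$
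Hence $F(\pi_1,\xi_2)$ has the sign of
$$2(f_1|e_2)(f_1|d)-(f_1|f_1)(e_2|d)=\frac{\xi_2-c}{\xi_2}\,\Theta,\qquad \Theta=2\xi_2-\frac1{\xi_1}+\frac1{\xi_2}-2c .$$
If $\xi_2\le1/(2c)$, then $\Theta>0$ because $2\xi_2>1/\xi_1$. If $\xi_2>1/(2c)$, we use $\mu_{12}\ge0$ to obtain
$$\Theta\ \ge\ 2\Big(\xi_2+\frac1{\xi_2}\Big)-3c-\frac1c .$$
For $c\le\frac12$ we have $\xi_2>1/(2c)\ge1$, so the right side is at least $c$. For $c>\frac12$ it is at least $4-3c-1/c=(1-c)(3c-1)/c>0$. □

Fix $p_1,p_2$ as in Lemma 3.2 and define the closed convex cone
$$\mathcal K=\{a_1E_1(p_1)+a_2E_2(p_2)+aM\ :\ a_1,a_2\ge0,\ a\in\mathbb R\}.$$
Since $F(p_1,p_2)>0$, this cone is acute:
$$\operatorname{tr}(\widehat S\widehat{S'})\ge0\qquad\text{for all }S,S'\in\mathcal K. \tag{3.6}$$

**LEMMA 3.3** *There is an $\eta>0$ such that the following hold whenever $\Gamma$ is positive definite, $\rho_k(\Gamma)<\xi_k+\eta$ for $k=1,2$, and $z\ge0$.*

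(a) *If $\rho_k\ge0$, then $E_k(\rho_k)\in\mathcal K$.*

(b) *The matrices $y_{10}y_{10}^T-y_{00}y_{00}^T$ and $y_{01}y_{01}^T-y_{00}y_{00}^T$ lie in $\mathcal K$.*

(c) *Each maximizer $y=y_{jk}$ which differs from $\Gamma^{-1}z$ has the form $y=(z^Te/e^T\Gamma e)\,e$, with $e\in\{e_1,e_2,g_1,g_2\}$, and there is a vector $d$ with*
$$d^T\Gamma e=0,\qquad d^T\Gamma d=\tfrac12,\qquad yd^T+dy^T\in\mathcal K .$$

**Proof:** By Lemma 3.2 we can choose $\eta$ so small that $\xi_1+\eta\le p_1$ and that
$$\tilde\beta=1-c(\xi_1+\eta)\Big(2-\frac c{\xi_2+\eta}\Big)$$
satisfies $\tilde\beta>0$ and $\ell_1(\tilde\beta)\le p_1$. We impose the mirror conditions as well.

The matrix $\frac{m_{11}}{2p_1}E_1(p_1)+\frac{m_{22}}{2p_2}E_2(p_2)-M$ is a positive multiple of $E_1(0)=E_2(0)$. Hence $E_k(p)\in\mathcal K$ for $0\le p\le p_k$, which proves (a).

We next record a membership test. Let $S=\begin{bmatrix}\sigma_1&-\sigma_0\\-\sigma_0&\sigma_2\end{bmatrix}$ with $\sigma_0>0$ and $\sigma_1,\sigma_2\ge0$. Then $S\in\mathcal K$ provided that
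$$\frac{\sigma_1m_{22}-\sigma_2m_{11}}{2(\sigma_0m_{22}+\sigma_2m_{12})}\le p_1\qquad\text{and}\qquad \frac{\sigma_2}{2\sigma_0}\le p_2. \tag{3.7}$$
Indeed, subtracting $\min\{\sigma_1/m_{11},\sigma_2/m_{22}\}M$ from $S$ leaves a positive multiple of some $E_k(p)$ with $0\le p\le p_k$. The first condition in (3.7) holds, in particular, when $\sigma_1\le2p_1\sigma_0$.

For (b) and (c) it suffices to treat the case $v_2<0$ of Lemma 3.1. The second matrix in (b) is then zero, and the first is
$$\alpha^2\begin{bmatrix}1-\beta^2&-\tau\\-\tau&\tau^2\end{bmatrix}.$$
The second condition in (3.7) holds as $\tau\le c<p_2$. In case (i), $1-\beta^2\le2(1-\beta)=2\rho_1\tau\le2p_1\tau$. In case (ii) we have $\beta\ge\tilde\beta$, so the first quotient in (3.7) is $\ell_1(\beta)\le\ell_1(\tilde\beta)\le p_1$. This proves (b).

For (c), the normalization of $d$ is achieved by a positive scaling. If $e=e_1$, take $d=(\rho_1,-1)^T$, so that $ed^T+de^T=E_1(\rho_1)\in\mathcal K$. If $e=g_1$, we are in case (ii). There $e_2^T\Gamma g_1>0$ and $e_1^T\Gamma g_1=g_1^T\Gamma g_1+c\,e_2^T\Gamma g_1>0$. Take $d=(\kappa,-1)^T$ with $\kappa=e_2^T\Gamma g_1/e_1^T\Gamma g_1$. Then $0<\kappa<\rho_1$, because
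$$\gamma_{11}\,e_2^T\Gamma g_1-\gamma_{12}\,e_1^T\Gamma g_1=-c\det\Gamma<0.$$
Hence
$$g_1d^T+dg_1^T=\begin{bmatrix}2\kappa&-1-c\kappa\\-1-c\kappa&2c\end{bmatrix}$$
satisfies (3.7). □

## 4 The Rank Two Case

We shall express each $\varphi_{jk}^2$, up to a small error, as a minimum over a multiplier $\Gamma$. By (3.2), the four objective functions satisfy (2.4) with equality at any common $\Gamma$. What must be controlled is the motion of the minimizing $\Gamma$ as the cone widens. The argument is in the spirit of the monotone comparison method of Topkis [13], and it uses the familiar Neumann series for a cone-preserving map, see [1].

We also use Danskin's theorem [5] in the following form. Suppose that a function is the maximum or minimum of a jointly continuously differentiable family, and that the optimizer is unique and locally stays in a compact set. Then the function is continuously differentiable, and its derivative is found by holding the optimizer fixed.

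Fix $\varepsilon>0$ and put $R=\varepsilon\,\Gamma_0M\Gamma_0$. On the bounded convex set
$$\mathcal D=\{\Gamma\succ0:\ \operatorname{tr}(\Gamma M)=1\}$$
define
$$\Psi_{jk}(\Gamma)=\sum_{i=1}^nh_{jk}(z_i,\Gamma)+\operatorname{tr}(R\Gamma^{-1}),$$
where $z_1,\dots,z_n$ are again the rows of $Z$. For $(s,t)\in[0,1]^2$ let
$$w_{00}=(1-s)(1-t),\quad w_{10}=s(1-t),\quad w_{01}=(1-s)t,\quad w_{11}=st .$$
By (3.2),
$$\Psi_{s,t}:=\sum_{j,k}w_{jk}\Psi_{jk}=\Psi_{00}+s(\Psi_{10}-\Psi_{00})+t(\Psi_{01}-\Psi_{00}). \tag{4.1}$$

Each $h_{jk}(z,\cdot)$ is nonnegative and convex, being a supremum of affine functions. It is continuously differentiable with gradient $-y_{jk}y_{jk}^T$. The term $\operatorname{tr}(R\Gamma^{-1})$ is strongly convex on $\mathcal D$ and tends to infinity at its relative boundary. Hence $\Psi_{s,t}$ has a unique minimizer $\Gamma(s,t)$, and these minimizers lie in a compact subset of $\mathcal D$. Strong convexity and (4.1) show that $\Gamma(s,t)$ is Lipschitz in $(s,t)$.

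The minimizer is characterized by the condition that
$$G:=\sum_{i,j,k}w_{jk}\,y_{jk}(z_i,\Gamma)\,y_{jk}(z_i,\Gamma)^T+\Gamma^{-1}R\Gamma^{-1}=\lambda M \tag{4.2}$$
for some scalar $\lambda$. Multiplying by $\Gamma$, taking traces, and using (3.1), we see that $\lambda=\lambda(s,t)>0$ is the minimum value of $\Psi_{s,t}$.

By (2.3), at $(s,t)=(0,0)$ and $\Gamma=\Gamma_0$ we have $G=(1+\varepsilon)M$. As $G$ is homogeneous in $\Gamma$, the matrix $\Gamma(0,0)$ is a positive multiple of $\Gamma_0$. Thus
$$\rho_k(\Gamma(0,0))=\xi_k,\qquad k=1,2. \tag{4.3}$$

**LEMMA 4.1** *Let one of $s,t$ increase while the other is held fixed. Consider a point at which $\Gamma(s,t)$ has a derivative $\Delta$ along this line and satisfies $\rho_k<\xi_k+\eta$ for $k=1,2$. Then*
$$\operatorname{tr}(S'\Delta)\ge0\qquad\text{for all }S'\in\mathcal K .$$

**Proof:** Say that $t$ increases. Choose a sequence of other values of $t$, converging to the given one, along which each of the $4n$ maximizers in (4.2) is given by a fixed formula: either $y=\Gamma^{-1}z$, or the formula in Lemma 3.3(c) with a fixed $e$. By continuity these formulas hold at the limit point. Since $\mathcal K$ is closed, so does the assertion about $d$.

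Differentiating $y=\Gamma^{-1}z$ gives $\dot y=-\Gamma^{-1}\Delta y$. For the other formula we use $\Gamma^{-1}=ee^T/e^T\Gamma e+2dd^T$ to get
$$\dot y=-\frac{ee^T}{e^T\Gamma e}\,\Delta y=-\Gamma^{-1}\Delta y+\operatorname{tr}(N\Delta)\,d,\qquad N=yd^T+dy^T\in\mathcal K .$$
Index the maximizers of this second kind by $l$, with data $y_l,d_l,N_l$ and weights $w_l\ge0$. By (3.2), differentiating the weights in (4.2) contributes
$$S=\sum_i\big(y_{01}y_{01}^T-y_{00}y_{00}^T\big)(z_i,\Gamma),$$
which lies in $\mathcal K$ by Lemma 3.3(b). Passing to the limit in the difference quotients of (4.2), we obtain
$$\mathcal L(\Delta)-S\in\mathbb RM, \tag{4.4}$$
where
$$\mathcal L(X)=\lambda\,(\Gamma^{-1}XM+MX\Gamma^{-1})-\sum_lw_l\operatorname{tr}(N_lX)\,N_l .$$

The operator $\mathcal L$ is positive definite on symmetric matrices. Indeed, the Cauchy–Schwarz inequality gives
$$(\operatorname{tr}N_lX)^2=4(d_l^TXy_l)^2\le2\,y_l^TX\Gamma^{-1}Xy_l.$$
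Using $\lambda M=G$, we find for $X\ne0$ that
$$\operatorname{tr}(X\mathcal L(X))\ \ge\ 2\operatorname{tr}(\Gamma^{-1}R\Gamma^{-1}X\Gamma^{-1}X)>0. \tag{4.5}$$

Now let $\operatorname{tr}(XM)=0$, and put $D=M^{1/2}XM^{1/2}$ and $\Lambda=M^{1/2}\Gamma M^{1/2}$. Then $D$ is traceless, and $\operatorname{tr}(S'X)=\operatorname{tr}(\widehat{S'}D)$ for every symmetric $S'$. For traceless symmetric $2\times2$ matrices $D$ and $D'$, the matrix $DD'+D'D$ is scalar. Hence the traceless part of $\Lambda^{-1}D+D\Lambda^{-1}$ is $\operatorname{tr}(\Lambda^{-1})D$, and
$$\widehat{\mathcal L(X)}=\theta D-\mathcal N(D),\qquad \theta=\lambda\operatorname{tr}(\Lambda^{-1}),\qquad \mathcal N(D)=\sum_lw_l\operatorname{tr}(\widehat{N_l}D)\,\widehat{N_l}.$$

On the plane of traceless symmetric matrices, $\mathcal N$ is self-adjoint and positive semidefinite. By (4.5) its eigenvalues are less than $\theta$. By (3.6) it maps the closed cone $\widehat{\mathcal K}$ into itself. Since $\operatorname{tr}(\Delta M)=0$, equation (4.4) yields
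$$M^{1/2}\Delta M^{1/2}=\sum_{m\ge0}\theta^{-m-1}\mathcal N^m(\widehat S)\ \in\ \widehat{\mathcal K}.$$
A further application of (3.6) proves the lemma. □

**LEMMA 4.2** *We have $\lambda(0,0)+\lambda(1,1)\le\lambda(1,0)+\lambda(0,1)$.*

**Proof:** Fix $s$ and follow the path from $(0,0)$ to $(s,0)$ and then to $(s,1)$. The function $\Gamma$ is Lipschitz along it and hence differentiable almost everywhere. As long as $\rho_k<\xi_k+\eta$ for both $k$, Lemmas 3.3(a) and 4.1 give
$$\dot\rho_k=-\frac{\operatorname{tr}(E_k(\rho_k)\Delta)}{2\gamma_{kk}}\le0$$
at almost every point where $\rho_k\ge0$. Thus $\max\{\rho_k,0\}$ does not increase, and by (4.3) it stays at most $\xi_k$. There is therefore no first point at which some $\rho_k$ reaches $\xi_k+\eta$. So Lemmas 3.3 and 4.1 apply along the whole path.

Let $\Phi=\Psi_{10}-\Psi_{00}$. By Lemma 3.3(b), the negative of its gradient at $\Gamma(s,t)$ lies in $\mathcal K$. By Lemma 4.1, the Lipschitz function $t\mapsto\Phi(\Gamma(s,t))$ is nonincreasing. By (4.1) and Danskin's theorem, $\partial\lambda/\partial s=\Phi(\Gamma(s,t))$. Hence
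$$\lambda(1,1)-\lambda(0,1)=\int_0^1\Phi(\Gamma(s,1))\,ds\ \le\ \int_0^1\Phi(\Gamma(s,0))\,ds=\lambda(1,0)-\lambda(0,0).\qquad □$$

**Proof of Theorem 2.3:** By Lemma 4.2, it suffices to show that $\lambda(j,k)\to\varphi_{jk}^2$ as $\varepsilon\to0$. Write $\lambda=\lambda(j,k)$, $\varphi=\varphi_{jk}$, and $\Gamma=\Gamma(j,k)$.

If $Y$ attains $\varphi$, then testing the maxima $h_{jk}$ with the rows of $\varphi Y$ gives
$$\lambda\ \ge\ 2\varphi^2-\varphi^2\operatorname{tr}(\Gamma Y^TY)\ \ge\ \varphi^2 .$$

Conversely, let $Y$ have rows $y_{jk}(z_i,\Gamma)$. By (4.2), $Y^TY\preceq\lambda M$ and $\Gamma^{-1}R\Gamma^{-1}\preceq\lambda M$. So, by (3.1) and the Cauchy–Schwarz inequality,
$$\lambda=\operatorname{tr}(Z^TY)+\operatorname{tr}(R\Gamma^{-1})\ \le\ \sqrt\lambda\,\varphi+\sqrt{\lambda\operatorname{tr}(M)\operatorname{tr}(R)} .$$
Since $\operatorname{tr}(R)\to0$, the assertion follows. □

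This completes the proof of Theorem 1.1. We now turn to Question 3. The almost everywhere uniqueness of nearest points, used below, goes back to Erdős [7].

**COROLLARY 4.3** *Let $r\le2$. For almost every doubly nonnegative $V$, with respect to Lebesgue measure on the symmetric matrices, all solutions to (1.1) have the same product.*

**Proof:** By Theorem 1.1, the optimal products are the points nearest to $V$ in the closed set $\{UU^T: U\ge0,\ U\in\mathbb R^{n,r}\}$ of symmetric matrices. The squared distance to this set is locally Lipschitz, hence differentiable almost everywhere. At a point of differentiability its gradient is $2(V-X)$ for every nearest point $X$, so $X$ is unique. □

**COROLLARY 4.4** *Let $V$ be doubly nonnegative, let $r\le2$, and let $a>0$ be arbitrary. Then every global minimizer of $\|V-WH\|_F^2+a\|W-H^T\|_F^2$ over $W,H\ge0$ satisfies $H=W^T$.*

**Proof:** By Theorem 1.1, some feasible pair minimizes both terms at once. □

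Unlike the result of [15], this corollary needs no lower bound on the penalty, but it concerns only global minimizers and $r\le2$.

**REMARK 4.5** Positive semidefiniteness cannot be omitted from Theorem 1.1. The matrix $[2]\oplus\begin{bmatrix}0&1\\1&0\end{bmatrix}$ has singular values $2,1,1$. Deleting one of its off-diagonal ones gives a nonsymmetric optimal product for $r=2$.

## 5 When $r$ Is at Least Three

For symmetric $V$, let $d_r(V)$ be its distance to the matrices of nonnegative rank at most $r$, and let $d_r^{\,s}(V)$ be its distance to the symmetric ones among them. Both distances are attained. We first construct a completely positive $V$ of order 10 with $d_3(V)<d_3^{\,s}(V)$, by bordering a matrix of rank three with three small rows and columns.

For large $k$, let $\Omega$ be the triangle with vertices
$$v_1=(-k,-2),\qquad v_2=(k,-2),\qquad v_3=(3k,k).$$
It contains the disc of radius 2 about the origin. Its polar
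$$\Omega^\circ=\{u: u^Tv\ge-1\text{ for all }v\in\Omega\}$$
is therefore a triangle lying between the discs of radii $1/(4k)$ and $1/2$. Let $T\subset\mathbb R^3$ be the cone over $\{1\}\times\Omega$. Its dual cone $T^*$ is the cone over $\{1\}\times\Omega^\circ$, and $T^*\subset T$.

Let $P\in\mathbb R^{7,3}$ have as rows the three vectors $k^{-1}(1,u)$, with $u$ a vertex of $\Omega^\circ$, and the four vectors
$$\sqrt{1/2}\,(k^2,\pm1,0),\qquad \sqrt{k/2}\,(k^2,0,\pm1).$$
These rows generate $T^*$, so $T=\{x: Px\ge0\}$. Also
$$J\preceq P^TP\preceq(1+4k^{-2})J,\qquad J=\operatorname{diag}(k^4+k^5,\ 1,\ k). \tag{5.1}$$
Put $\theta_1=\theta_2=k^{-1}$ and $\theta_3=k^{-3/2}$, and define
$$x_j=\theta_j(1,v_j)\in T,\qquad b_j=\theta_j(1,0,0)\in T^* .$$
By (5.1),
$$\sum_{j=1}^3\|P(x_j-b_j)\|_2^2\ \to\ 3\qquad\text{as }k\to\infty. \tag{5.2}$$

Call a triple $(f_1,f_2,f_3)$ of vectors in $\mathbb R^3$ *admissible* if $f_1^Tf_2\ge0$ and there are nonzero $s_1,s_2,s_3,t_1,t_2,t_3\in T$ such that $t_i^Ts_l=0$ for $i\ne l$ and
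$$f_1,f_2,f_3\in\operatorname{cone}(s_1,s_2,s_3)\cap\operatorname{cone}(t_1,t_2,t_3).$$
Let $\sigma(k)$ be the infimum of $\sum_j\|P(x_j-f_j)\|_2^2$ over admissible triples.

**LEMMA 5.1** *We have $\liminf_{k\to\infty}\sigma(k)\ge25/16$.*

**Proof:** Take admissible triples, along a sequence $k\to\infty$, for which the sum tends to a finite limit $\sigma$. Write $f_j=\theta_j\alpha_j(1,u_j)$ with $\alpha_j\ge0$ and $u_j\in\Omega$. The first diagonal entry of $J$ forces $\alpha_j\to1$. Passing to a subsequence, $u_j/k$ tends to a point $\bar u_j$ of the triangle $\bar\Omega$ with vertices $(-1,0)$, $(1,0)$, $(3,1)$.

The third diagonal entry of $J$ forces $\bar u_1$ and $\bar u_2$ to lie on the horizontal axis, say $\bar u_1=(-a_1,0)$ and $\bar u_2=(a_2,0)$. If $a_3$ is the second coordinate of $\bar u_3$, then (5.1) gives
$$\sigma\ \ge\ (1-a_1)^2+(1-a_2)^2+(1-a_3)^2 .$$
If $a_1=a_2=0$, then $\sigma\ge2$. Assume otherwise. From $f_1^Tf_2\ge0$ we get $a_1a_2\le0$, so the first two terms contribute at least 1. It remains to show that $a_3\le1/4$.

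Scale each $s_i$ and $t_i$ to have first coordinate 1, and divide the other two coordinates by $k$. Along a subsequence we obtain limits $\bar s_i,\bar t_i\in\bar\Omega$ with $\bar t_i^{\,T}\bar s_l=0$ for $i\ne l$. Each $\bar u_j$ lies in the convex hull of the $\bar s_i$ and in that of the $\bar t_i$.

One of $\bar u_1,\bar u_2$ is a nonzero point of the horizontal axis, and $\bar\Omega$ lies in the upper half-plane. Hence some $\bar t_i$ and some $\bar s_l$ lie on the same open half of that axis. Their inner product is positive, so $i=l$. The other two points $\bar t_m$ are orthogonal to $\bar s_i$. They therefore lie on the vertical axis, where $\bar\Omega$ has height $1/4$. Thus $a_3\le1/4$. □

Since $2\cdot\frac{25}{16}>3$, Lemma 5.1 and (5.2) allow us to fix $k$ so that
$$\sum_j\|P(x_j-b_j)\|_2^2<2\sigma(k). \tag{5.3}$$
Let $N=[x_1\ x_2\ x_3]$. For $\gamma,\varepsilon>0$ define
$$V_\varepsilon=\begin{bmatrix}PP^T&\varepsilon PN\\ \varepsilon N^TP^T&\varepsilon^2\gamma I\end{bmatrix}\in\mathbb R^{10,10}.$$

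**LEMMA 5.2** *If $\gamma$ is sufficiently large, then $V_\varepsilon$ is completely positive for all $\varepsilon>0$. For any fixed $\gamma$, we have $d_3(V_\varepsilon)<d_3^{\,s}(V_\varepsilon)$ for all sufficiently small $\varepsilon$.*

**Proof:** The rows of $P$ are positive multiples of vectors $(1,u)$ with $\|u\|_2\le\frac12$. Hence $PO>0$ for any orthogonal $O$ whose first row is $(1,1,1)/\sqrt3$. For large $\gamma$, the matrix
$$\begin{bmatrix}P(I-NN^T/\gamma)^{1/2}O&\gamma^{-1/2}PN\\0&\varepsilon\gamma^{1/2}I\end{bmatrix}$$
is therefore nonnegative. Its product with its transpose is $V_\varepsilon$, which proves the first assertion.

Append to $P$ the rows $\varepsilon x_j$ to obtain $Y_1$, and the rows $\varepsilon b_j$ to obtain $Y_2$. The rows of $Y_1$ lie in $T$, which has three generators, and the rows of $Y_2$ lie in $T^*$. So $Y_1Y_2^T$ has nonnegative rank at most 3, and
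$$d_3(V_\varepsilon)^2\ \le\ \varepsilon^2\sum_j\|P(x_j-b_j)\|_2^2+O(\varepsilon^4). \tag{5.4}$$

Suppose that, along a sequence $\varepsilon\to0$, the distance $d_3(V_\varepsilon)$ is attained by symmetric matrices $X_\varepsilon$. The leading $7\times7$ block of $X_\varepsilon$ tends to $PP^T$, which has three positive eigenvalues. By interlacing, $X_\varepsilon$ is eventually positive semidefinite of rank 3. Write
$$X_\varepsilon=YY^T,\qquad Y=\begin{bmatrix}P_\varepsilon\\ \varepsilon F_\varepsilon^T\end{bmatrix}\in\mathbb R^{10,3}.$$
After passing to a subsequence and multiplying $Y$ by an orthogonal matrix, we have $P_\varepsilon\to P$. By (5.4), $PN-P_\varepsilon F_\varepsilon$ is bounded, so we may also assume that $F_\varepsilon\to[f_1\ f_2\ f_3]$. The two off-diagonal blocks give
$$\liminf\ \varepsilon^{-2}\|V_\varepsilon-X_\varepsilon\|_F^2\ \ge\ 2\sum_j\|P(x_j-f_j)\|_2^2. \tag{5.5}$$

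We claim that $(f_1,f_2,f_3)$ is admissible. First, $f_1^Tf_2\ge0$ because $X_\varepsilon\ge0$. Next, a nonnegative factorization of $X_\varepsilon$ with inner dimension 3 has the form $(YQ)(Q^{-1}Y^T)$ with $Q$ invertible. Let $s_i$ and $t_i$ be the columns of $Q$ and $Q^{-T}$. Then $t_i^Ts_l=0$ for $i\ne l$, and every row $y$ of $Y$ satisfies
$$y=\sum_i(y^Ts_i)\,t_i=\sum_i(y^Tt_i)\,s_i$$
with nonnegative coefficients.

Normalize the $s_i$ and $t_i$ to unit length and pass to limits. As $P_\varepsilon s_i\ge0$ and $P_\varepsilon t_i\ge0$, the limits lie in $T$, and so have positive first coordinates. The coefficients which express the columns of $F_\varepsilon$ in these vectors therefore stay bounded, and the claim follows. Now (5.5) contradicts (5.3) and (5.4). □

**Proof of Theorem 1.2:** By Lemma 5.2 there is a completely positive $V$ of order 10 with $d:=d_3(V)<d_3^{\,s}(V)$. For $r>3$ consider the completely positive matrix $V_L=V\oplus LI_{r-3}$. Clearly $d_r(V_L)\le d$. We claim that $d_r^{\,s}(V_L)>d$ for large $L$.

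If not, then along a sequence $L\to\infty$ there are symmetric $X_L$ within distance $d$ of $V_L$, each a sum of $r$ nonnegative matrices of rank at most one. For each new index $j$, choose a summand $X'$ with $X'_{jj}\ge(L-d)/r$. For $i,l\ne j$ we have
$$X'_{il}X'_{jj}=X'_{ij}X'_{jl}\le d^2,$$
so $X'_{il}=O(1/L)$. Thus, for large $L$, the $r-3$ chosen summands are distinct, and their leading $10\times10$ blocks tend to zero. Any limit point of the leading blocks of $X_L$ is then symmetric, has nonnegative rank at most 3, and lies within distance $d$ of $V$. This contradiction proves the claim.

Bordering by zeros preserves the strict inequality $d_r<d_r^{\,s}$. So, for every $n\ge r+7$, it holds at some completely positive matrix of order $n$. As both distances are continuous, it holds in a neighborhood of that matrix. The completely positive matrices form a convex cone with nonempty interior [2], so this neighborhood meets the interior. Every interior point is positive definite and entrywise positive, and the intersection is the required open set. □

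In the proof of Theorem 1.1, the entrywise nonnegativity of $V$ was used only to ensure that $VW\ge0$. We end by asking whether it is needed at all: is every nearest nonnegative matrix of rank at most two to an arbitrary positive semidefinite matrix symmetric?
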